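# Sharp Worst-Case Rates for Rank-One Matrix Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $n\times m$ matrix completion problem with $n\le m$, orthogonal rank-one matrix pursuit and its economic version multiply the squared residual by at most $1-1/n$ per iteration. With full observations they stop after $n$ iterations, which suggests that this bound is loose in the long run. We show that it is sharp, including the constant. The orthogonal algorithm can follow the curve $(1-1/n)^k$ up to a uniformly vanishing error, although almost every entry is observed. The economic algorithm can contract by only $1-(1+o(1))/n$ at every iteration after the first, forever. The known rate for inexact singular vectors is sharp as well. We also determine the cost of dropping the weight correction. Relative to the trace norm, both algorithms converge like $k^{-1/2}$, while the uncorrected algorithm has worst-case rate $k^{-0.182\ldots+o(1)}$. Missing entries thus make exact rank-one deflation as slow as matching pursuit on the worst dictionary.

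**Key words.** Matrix completion, matching pursuit, singular value decomposition, lower bounds, Walsh functions

## 1. Introduction

Greedy methods suit large matrix completion problems because an iteration needs only one pair of singular vectors. Let $Y\in\mathbb R^{n\times m}$, $n\le m$, be observed on an index set $\Omega$, and let $Y_\Omega$ be $Y$ with its other entries set to zero. Wang, Lai, Lu, Fan, Davulcu and Ye [11] study three pursuit algorithms. Each starts from $X_0=0$, takes a top singular pair $(u,v)$ of the residual $R_k=Y_\Omega-X_{k-1}$, and sets $M_k=uv^T$. The new estimate $X_k$ is the point closest to $Y_\Omega$ in

- the span of $(M_1)_\Omega,\dots,(M_k)_\Omega$, for the orthogonal algorithm (OR1MP);
- the span of $X_{k-1}$ and $(M_k)_\Omega$, for the economic algorithm (EOR1MP);
- the line $X_{k-1}+\mathbb R(M_k)_\Omega$, for the forward algorithm (FR1MP).

The last rule is the optimal weight described in [11, §7.1]; the formula displayed there omits a square in its denominator. All three algorithms satisfy

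$$\|R_{k+1}\|^2\le\|R_k\|^2-\sigma_1(R_k)^2\le(1-1/n)\|R_k\|^2. \tag{1.1}$$

This gives the main results of [11], Theorems 3.1 and 4.1. We ask how far they can be improved.

There is reason to expect an improvement. Near equality in (1.1) requires that the spectrum of $R_k$ be almost flat and that $M_k$ be almost entirely observed. But such a step nearly deletes a singular value, and so it erodes the flatness that the next steps need.

### 1.1. Related Works

Rank-one pursuit has been extended to other losses [12] and to structured factors [5]. Linear rates that depend on the target rank instead of $n$ are known for a more expensive refitting step, under restricted strong convexity [1, 4]. The experiments in [11] also show convergence much faster than (1.1).

In a Hilbert space, the orthogonal greedy algorithm converges like $k^{-1/2}$ on the convex hull of the dictionary [3]. For plain matching pursuit, the upper bounds of [3, 7] were improved by Sil'nichenko [10] to the exponent $0.182\ldots$. Building on [8, 9], Klusowski and Siegel [6] showed that this exponent is optimal over all dictionaries.

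To our knowledge, two gaps remain.

- The elementary lower bound for (1.1) is $1-k/n$, attained by the identity matrix. It says nothing after $n$ iterations. Since $Y_\Omega$ has rank at most $n$, a lower bound beyond that point must come from the dynamics of the algorithm.
- The slow dictionaries of [6, 8, 9] are built one element at a time. In matrix completion every rank-one matrix is available, and only $Y$ and $\Omega$ can be chosen.

We close both gaps with one type of construction. Our contributions are as follows.

- The bound (1.1) is asymptotically exact for OR1MP over any fixed multiple of $n$ iterations (Theorem 3.1).
- It is asymptotically exact for EOR1MP and FR1MP along an infinite run (Theorem 4.1).
- The worst-case dimension-free exponent of FR1MP is $0.182\ldots$, even for matrices of polylogarithmic rank (Theorem 5.1). This proves a quantitative form of the remark in [11, §7.1] that weight correction is necessary.

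### 1.2. Notations and Organization

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_*$ for the trace norm. A *run* is an execution with some choice of top singular pairs. For $\eta,g\in\mathbb F_2^d$, let $\chi_\eta(g)=(-1)^{\eta\cdot g}$. A function on $\mathbb F_2^d$ is expanded as $\phi=\sum_\eta\hat\phi(\eta)\chi_\eta$, and its *spectrum* is the support of $\hat\phi$.

Section 2 introduces the instances. Sections 3, 4 and 5 treat the orthogonal, economic and forward algorithms. Section 6 covers inexact singular vectors and matrix sensing, and Section 7 concludes. The appendix constructs a sequence used in Section 5.

## 2. Completion Problems with Walsh Singular Vectors

Fix a binary vector space $G$, a subset $S\subset G$ of density $p$, and a set $\Sigma$ of frequencies. Rows are indexed by another binary space $Z$, with $n=|Z|$. The vectors $u_z=\chi_z/\sqrt n$ form an orthonormal basis, and we call $z\in Z$ an *address*.

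Columns come in *blocks* of $n$, also indexed by $Z$. Block $b$ has a weight $\pi_b>0$ and an affine map $T_b\eta=A_b\eta+c_b$ from frequencies to addresses that is injective on $\Sigma$. Its entry $(x,y)$ is observed exactly when $A_b^T(x+y)\in S$. For $\phi:G\to\mathbb R$, put

$$[\phi]_b=\sqrt{\pi_b}\sum_\eta\hat\phi(\eta)\,u_{T_b\eta}u_{T_b\eta}^T .$$

The $(x,y)$ entry of this matrix is $n^{-1}\sqrt{\pi_b}\,\chi_{c_b}(x+y)\,\phi(A_b^T(x+y))$. Its observed part is therefore $[1_S\phi]_b$. A block equal to $[\phi]_b$ is said to *carry* $\phi$.

**Property 2.1.** *Suppose that each block $b$ of $R$ carries a function $\phi_b$ supported on $S$ with spectrum in $\Sigma$. Put $x_b(z)=\hat\phi_b(\eta)$ if $z=T_b\eta$ with $\eta\in\Sigma$, and $x_b(z)=0$ otherwise.*

1. *The $u_z$ are left singular vectors of $R$, with squared singular values $\sigma_z^2=\sum_b\pi_bx_b(z)^2$.*
2. *Block $b$ of the rank-one matrix $u_zu_z^TR$ carries $x_b(z)\chi_\eta$.*
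3. *If the functions $1_S\chi_\eta$ involved have spectrum in $\Sigma$, then a forward step along $u_zu_z^TR$ subtracts $p^{-1}x_b(z)1_S\chi_\eta$ from $\phi_b$.*

*Proof.* By injectivity, block $b$ equals $\sqrt{\pi_b}\sum_zx_b(z)u_zu_z^T$. This gives the first two parts. By Parseval's identity, the observed part of $u_zu_z^TR$ has squared norm $p\sigma_z^2$. Its inner product with $R$ is $\sigma_z^2$, so the optimal multiple is $1/p$. ∎

An algorithm *selects* $z$ when $M_k$ is a multiple of $u_zu_z^TR_k$. A random map $T$ defines a *family of weight $w$*: it has one block for each value of $T$, weighted by $w$ times the probability of that value. The resulting matrix is deterministic. Spreading a frequency over many addresses lowers its singular values without changing its energy. We do this with random linear maps, a device from universal hashing [2].

## 3. A Lower Bound for the Orthogonal Algorithm

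**Theorem 3.1.** *Let $\varepsilon>0$. For all sufficiently large $n$ there is an $n\times m$ instance with $m\ge n$, in which at most an $\varepsilon$ fraction of each row and column is missing, such that every run of OR1MP satisfies*

$$\|R_{k+1}\|^2\ge\big((1-1/n)^k-\varepsilon\big)\|Y_\Omega\|^2\qquad\text{for all }k\ge0.$$

Hence, for fixed $t\in(0,1)$, the worst-case number of iterations needed to reach relative residual $t$ is $(2+o(1))\,n\ln(1/t)$. No bound of the form $C(1-c/n)^k$ with $c>1$ holds for the squared relative residual.

Almost all the energy of our instance lies in a *reservoir* of singular values just below the largest one. The algorithm never selects them. It drains them through the missing entries, one family of columns at a time, while reusing a small set of left singular vectors. We give the construction and two properties first.

**The coefficient vector.** Assume that $\varepsilon$ is small. Let $h$ be a large power of two, $D=h^2$ and $J=D-h$. Take $|G|=D$ and $S=G\setminus\{0\}$, and let $\Sigma$ contain all frequencies. Multiplication by $1_S$ subtracts from a coefficient vector its mean. Define a vector with mean zero by

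$$y_j=1\ \ (j\le D/2),\qquad y_j=0\ \ (D/2<j\le J),\qquad y_j=-h/2\ \ (J<j\le D).$$

Put $\mu_j=(y_1+\dots+y_{j-1})/(D-j+1)$, so that $0=\mu_1<\dots<\mu_{J+1}=h/2$. For $j\le J$ put $a_j=y_j+\mu_j$. Explicitly,

$$a_j=\frac{D}{D-j+1}\in[1,2]\ \ (j\le D/2),\qquad a_j=\frac{D}{2(D-j+1)}\ge1\ \ (D/2<j\le J).$$

Summing gives $A:=\sum_{j\le J}a_j^2=(1+O(1/h))h^3/4$. Choose an integer $N\ge1$ such that all $N_j=Na_j^2$ are integers.

**The addresses.** Let $V$ be a binary space, large in terms of $h$ and $N$. An address is a tuple $(\eta,(z_\zeta)_\zeta)$ consisting of a frequency $\eta$ and one element $z_\zeta\in V$ for each frequency $\zeta$. Its *label* is $z_\eta$. Thus $n=D|V|^D$, and $W=|V|^{D-1}$ addresses have any given frequency and label. Set

$$\delta=\frac{NA}{D|V|},\qquad P=\lceil\delta^{-1}\ln(1/\varepsilon)\rceil,\qquad w_c=e^{-(1+\varepsilon)\delta c}.$$

Partition $V$ into private sets $V_0,\dots,V_{P-1}$ of size $4N$, a shared set $V'$ of size $\max_jN_j$, and a reservoir $V^*$. Since $4NP=O(|V|\ln(1/\varepsilon)/h)$, we may assume $|V^*|\ge(1-\varepsilon/4)|V|$.

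**The families.** There are $P$ families. Family $c\in\{0,\dots,P-1\}$ has weight $w_c$, and it lists the frequencies as $e_1,\dots,e_D$ by shifting a fixed list cyclically through $c$ places. All its blocks carry $\sum_jy_j\chi_{e_j}$. It assigns to $e_j$ a set of labels:

- $N_j$ elements of $V_c$, if $j\le D/2$;
- $N_j$ elements of $V'$, if $D/2<j\le J$;
- all of $V^*$, if $j>J$.

Its random map is

$$T\eta=\big(\eta,\ (s_\zeta+L_\zeta(\eta+\zeta))_\zeta\big).$$

Here $s_\zeta$ is uniform on the labels assigned to $\zeta$, $L_\zeta$ is a uniform linear map into $V$, and all choices are independent. The linear part of $T$ is injective, so each row and column misses exactly a $1/D$ fraction of its entries.

**Property 3.2.** *The address $Te_j$ is uniform on the addresses with frequency $e_j$ and a label assigned to $e_j$. The addresses $Te_1,\dots,Te_D$ are pairwise independent.*

*Proof.* Different components $\zeta$ are independent, and component $\zeta$ of $T\zeta$ is $s_\zeta$. Two distinct nonzero binary vectors are linearly independent, so their images under $L_\zeta$ are independent and uniform. Both claims follow componentwise. ∎

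Put $\lambda_c^2=w_c/(WN)$.

**Property 3.3.** *Suppose that OR1MP always selects an address. Then it treats the families in order. In family $c$ it selects every address of $e_1$ once, then every address of $e_2$, and so on up to $e_J$. This takes $\delta n$ iterations, reduces family $c$ to zero, and changes no other family. During these iterations the unselected addresses of the current frequency have equal values $\sigma_z\ge\lambda_c$, with equality at the start, and all other addresses have $\sigma_z<\lambda_c$.*

*Proof.* We use induction on the iterations. The hypothesis includes the following description of the basis matrices. The one selected at an address $z$ of $e_i$ is, up to scale, the matrix carrying $\chi_{e_i}$ in the blocks of its family with $Te_i=z$, and zero elsewhere. In particular, the least squares problem splits over the families.

Suppose that $e_1,\dots,e_{j-1}$ are finished in family $c$. Let $I=I(T)$ indicate that $Te_j$ has been selected, and let $t=\mathbb EI$ and $g=D-j+1$. Define

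$$\theta=\frac{a_j}{1-(1-t)/D-t/g},\qquad \nu=\mu_j+\frac{t\theta}{g}.$$

Consider the fit whose coefficient in block $T$ is $y_i+\nu$ for $i<j$, $\theta I$ for $i=j$, and zero for $i>j$. It lies in the span of the selected matrices. The mean of its $D$ coefficients is $\bar\theta=\nu+(I-t)\theta/D$. Since $y_j+\nu=\theta-(1-t)\theta/D$, its observed residual has coefficients

$$x_i=\frac{(I-t)\theta}{D}\ \ (i<j),\qquad x_j=(1-I)\Big(1-\frac1D\Big)\theta,\qquad x_i=y_i+\bar\theta\ \ (i>j). \tag{3.1}$$

For $i<j$, Property 3.2 gives $\mathbb E[x_i\mid Te_i]=0$. Also $x_j=0$ when $I=1$. These are the normal equations, so (3.1) is the residual of OR1MP.

The number $\theta$ is nondecreasing in $t$. It runs from $a_j/(1-1/D)$ to $y_j+\mu_{j+1}$. Hence

$$0\le\mu_j\le\bar\theta\le\theta-y_j\le\mu_{j+1}\le h/2, \tag{3.2}$$

and $\bar\theta<\mu_{j+1}$ when $I=0$.

Let $t<1$, and let $z$ be an address of $e_i$ with $i\le J$. No other family contributes to $\sigma_z$: earlier families are zero, and later ones vanish on the labels in $V'\cup V_c$. Therefore

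$$\sigma_z^2/\lambda_c^2=\mathbb E[x_i^2\mid Te_i=z]/a_i^2 .$$

There are three cases.

- If $i<j$, the ratio is below $1$, because $\theta/D<1\le a_i$.
- If $i=j$, it is zero at selected addresses and $(1-1/D)^2\theta^2/a_j^2\ge1$ at the others.
- If $j<i\le J$, then $0\le x_i\le a_i$ by (3.2), and $x_i<a_i$ when $I=0$. Since $I$ is independent of $Te_i$, the ratio is below $1$.

A private address of a later family $c'$ has $\sigma_z\le\lambda_{c'}<\lambda_c$.

It remains to check the reservoir. By (3.2), its coefficients have absolute value at most $h/2$. Among $D$ consecutive families, exactly $h$ send a given frequency to the reservoir. So a reservoir address satisfies

$$\frac{\sigma_z^2}{\lambda_c^2}\le\frac{N}{|V^*|}\cdot\frac{h^2}{4}\cdot\frac{h}{1-e^{-(1+\varepsilon)\delta D}}=\frac{1+o(1)}{1+\varepsilon}\cdot\frac{h^3}{4A}\cdot\frac{|V|}{|V^*|}<1, \tag{3.3}$$

where $o(1)$ refers to $|V|\to\infty$.

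The next address is therefore an unselected address $z$ of $e_j$. By (3.1), $x_j$ is constant on $\{Te_j=z\}$, so the new basis matrix has the stated form. At $t=1$, formula (3.1) agrees with the one for $j+1$ and $t=0$. At $j=J$ and $t=1$ it is zero. The family takes $W\sum_jN_j=\delta n$ iterations. ∎

*Proof of Theorem 3.1.* After $k$ iterations, the families from $c=\lceil k/(\delta n)\rceil$ onward are untouched. The energy of a family is proportional to its weight. Hence, for small $\delta$,

$$\frac{\|R_{k+1}\|^2}{\|Y_\Omega\|^2}\ge w_c-w_P\ge e^{-(1+\varepsilon)(k/n+\delta)}-\varepsilon\ge e^{-k/n}-3\varepsilon. \tag{3.4}$$

We next reach all large dimensions. Place $s$ copies of the instance on a block diagonal, add fewer than $n$ zero rows, and observe all the new zeros. Scale the copies by distinct factors close to $1$. By Property 3.3, the algorithm treats family $c$ in each copy before it starts family $c+1$. So (3.4) holds in the new dimension with a further loss of at most $1/s$.

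Finally we remove the ties, so that every run selects addresses. Only finitely many orders of selection are allowed by Property 3.3. Along each of them the basis matrices are linearly independent on $\Omega$. Thus all $\sigma_z^2$ are analytic functions of the block weights near the given weights.

A tie involves two addresses $z\ne z'$ of the current frequency $e_j$. We claim that $\sigma_z^2-\sigma_{z'}^2$ is not identically zero. Multiply the weights of the current family by $1+\kappa\psi(Te_j)$, with $\kappa$ small and $\psi(z)\ne\psi(z')$. If the labels differ, take for $\psi$ a mean-zero function of the label. Otherwise take a character that involves exactly two components $\zeta\ne e_j$.

Given two other addresses $Te_i$ and $Te_{i'}$, the components of $Te_j$ remain independent and keep their distributions, except for component $e_i+e_{i'}+e_j$. So $\psi(Te_j)$ has conditional mean zero. The reweighting therefore preserves pairwise independence and all the other marginals. Formula (3.1) still holds, and now $\sigma_z\ne\sigma_{z'}$. This proves the claim.

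A small generic perturbation of the weights thus removes all ties. By continuity and the strict inequalities in Property 3.3, the run is then unique until all families have been treated, and it follows an allowed order. It satisfies (3.4) up to an arbitrarily small loss. For later $k$ the bound is negative. Since $e^{-k/n}\ge(1-1/n)^k$, rescaling $\varepsilon$ gives the theorem. ∎

## 4. A Lower Bound for the Economic Algorithm

The economic algorithm can return to a basis matrix that it has already used. This allows one finite instance to stay slow forever.

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$. For arbitrarily large $n$ there are an $n\times m$ instance with $m\ge n$ and a run of EOR1MP such that $R_2\ne0$ and*

$$\|R_{k+1}\|^2\ge\Big(1-\frac{1+2\varepsilon}{n}\Big)\|R_k\|^2\qquad\text{for all }k\ge2.$$

*The same holds for FR1MP.*

The proof uses a set of residuals from which the algorithm cannot escape. We choose the parameters in this order: a large power of two $D$, a much larger power of two $Q$, a small $\delta>0$, and a large $H$.

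Let $G=G_0\times G_1$ with $|G_0|=D$ and $|G_1|=Q$. Let $S=\{(g,g'):g\ne0\}\cup\{(0,0)\}$, and let $\Sigma$ contain all frequencies. Then $p=1-\kappa$, where $\kappa=(1-1/Q)/D$.

The function $1_S\chi_{(\eta,0)}$ has coefficient $1_{\eta=\eta'}-\kappa$ at $(\eta',0)$, and $1/(DQ)$ at every other frequency. A combination of these functions is therefore described by an arbitrary vector $x\in\mathbb R^D$ of coefficients at the frequencies $(\eta,0)$. All its other coefficients equal the mean $\bar x$.

Take $Z=G_0\times Z'$ with $|Z'|=DQ$. Put $P=\lfloor4(1-\varepsilon)D\rfloor$ and fix linearly independent $z_1,\dots,z_P\in Z'$. We use $P$ families of weight one. For family $c$, extend $\{z_{c'}+z_c:c'\ne c\}$ to a basis of $Z'$. Let the linear map $L:Z'\to G_0$ take independent uniform *nonzero* values on this basis. Condition on $L$ being onto, an event whose probability tends to one as $Q\to\infty$. Set

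$$T(\eta,\psi)=(\eta,\ z_c+A_L\psi),$$

where $A_L$ is a linear isomorphism onto $\ker L$. The coset $z_c+\ker L$ contains no other $z_{c'}$. It contains any given point other than $z_c$ with probability at most $(1+o(1))/(D-1)$.

Add one row and one column, observed only at their common entry, so that $n=D^2Q+1$. A *state* is a matrix with a value $r$ at this entry, in which all blocks of family $c$ carry the function described by a vector $x^c$. States form a linear space. By Property 2.1, the singular values of a state are $|r|$, the numbers $|x^c_\eta|$ at the addresses $(\eta,z_c)$, and further values $\sigma_z$. They satisfy

$$\sigma_z^2\le\frac{1+o(1)}{D-1}\sum_c(\bar x^c)^2,\qquad \|R\|^2\ge D(Q-1)\sum_c(\bar x^c)^2. \tag{4.1}$$

An *ideal step* makes a forward step at any address $(\eta,z_c)$ that maximizes $|x^c_\eta|$, and sets $r=0$. Suppose that this coordinate is listed first, and move it to the end of the list after the step. Then $x^c$ is multiplied by the matrix $B$ given by

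$$(Bx)_j=x_{j+1}+\beta x_1\ \ (j<D),\qquad (Bx)_D=0,\qquad\beta=\frac{\kappa}{1-\kappa}<\frac1{D-1}.$$

The leading $(D-1)\times(D-1)$ part of $B$ is nonnegative and primitive. By the Perron–Frobenius theorem, $B$ has a simple dominant eigenvalue $\rho$. The eigenvalue and its eigenvector are determined by

$$x_j^*=\beta\sum_{i=1}^{D-j}\rho^{-i},\qquad x_1^*=1.$$

Thus $\rho<1$, and $x^*$ is nonnegative and strictly decreasing. As $Q\to\infty$, we have $\rho\to1$ and $\bar x^*\to1/2$.

On the invariant complement of $x^*$, fix a norm $|\cdot|$ with $|Be|\le\rho'|e|$ for some $\rho'<\rho$. Let $\mathcal K$ be the set of states in which, after a cyclic shift in each family, $x^c=t_cx^*+e_c$ with $e_c$ in this complement and

$$|e_c|\le\delta t_c,\qquad \min_ct_c\ge\rho^2\max_ct_c>0,\qquad |r|\le\delta\max_ct_c .$$

**Property 4.2.** *Ideal steps preserve $\mathcal K$. Any $5P$ consecutive ideal steps map $\mathcal K$ into its interior in the space of states.*

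*Proof.* For small $\delta$, the first coordinate is the largest in each family, and the selected family has $t_c\ge\rho^{1/2}\max t$. After the step this family satisfies

$$t_c\ge\rho^{3/2}\max t,\qquad |e_c|\le(\rho'/\rho)\delta t_c. \tag{4.2}$$

The other families are unchanged and $\max t$ does not increase. So $\mathcal K$ is preserved, and (4.2) persists once it holds.

In $5P$ steps some family is selected five times. If another were never selected, the ratio of their amplitudes $t_c$ would fall to $\rho^3$ or less, which is impossible in $\mathcal K$. Hence (4.2) holds for every family. ∎

**Property 4.3.** *Let $R\in\mathcal K$ and $\lambda=\max_{c,\eta}|x_\eta^c|$. Then $|r|$ and the further singular values in (4.1) are strictly below $\lambda$. An ideal step lowers $\|R\|^2$ by strictly less than $(1+2\varepsilon)\|R\|^2/n$.*

*Proof.* Our choice of parameters makes every $\bar x^c/\lambda$ arbitrarily close to $1/2$. Hence $\sum_c(\bar x^c)^2/(D\lambda^2)$ is arbitrarily close to $1-\varepsilon$. Also $|r|/\lambda$ is arbitrarily small. An ideal step lowers $\|R\|^2$ by $\lambda^2/(1-\kappa)+r^2$. Both claims now follow from (4.1), since $1/(1-\varepsilon)<1+2\varepsilon$. ∎

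*Proof of Theorem 4.1.* Let $Y$ be the state with $r=H$ and all $x^c=x^*$. The first iteration removes the added entry, so $R_2\in\mathcal K$. From then on we resolve ties by selecting addresses. FR1MP makes ideal steps, which proves its case.

Let $E$ be the unit matrix at the added entry. An EOR1MP step projects $R_k$ orthogonally to $X_{k-1}$ and $(M_k)_\Omega$. An ideal step projects it orthogonally to $E$ and $(M_k)_\Omega$. Both keep the residual in the space of states when an address $(\eta,z_c)$ is selected. Moreover,

$$\|X_{k-1}-HE\|=\|R_2-R_k\|\le2\|R_2\|.$$

So the two projections differ by $O(1/H)$ in operator norm, uniformly in $k$.

We claim that for large $H$, any $5P$ steps of EOR1MP that start in $\mathcal K$ select addresses $(\eta,z_c)$, obey the stated inequality, and end in $\mathcal K$. Otherwise, take failing segments with $H\to\infty$ and normalize their initial states. The unit states in $\mathcal K$ form a compact set. Passing to subsequences one step at a time, we obtain a limiting sequence of ideal steps. For that sequence all three requirements hold strictly, by Properties 4.2 and 4.3. This is a contradiction. Applying the claim to successive segments proves the theorem. ∎

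## 5. Convergence Analysis without Weight Correction

For $k\ll n$, the bound (1.1) guarantees almost no progress. However, both corrected algorithms keep $R_k$ orthogonal to $X_{k-1}$. So $\|R_k\|^2=\langle R_k,Y\rangle\le\sigma_1(R_k)\|Y\|_*$, and (1.1) gives the classical estimate [3]

$$\|R_k\|\le\|Y\|_*/\sqrt k\qquad\text{for OR1MP and EOR1MP.} \tag{5.1}$$

The forward algorithm has a different exponent. Let $\gamma$ be the root in $(1,1.2)$ of Sil'nichenko's equation, which can be written as

$$\gamma(\tau^{-1-\gamma}+\tau-1)=1,\qquad\tau=(1+\gamma)^{1/(2+\gamma)}. \tag{5.2}$$

Put $\alpha_*=\gamma/(2(2+\gamma))=0.182\ldots$.

**Theorem 5.1.**

1. *If $0<\alpha<\alpha_*$, then every run of FR1MP on every instance satisfies $\|R_k\|\le C_\alpha k^{-\alpha}\|Y\|_*$.*
2. *If $\alpha>\alpha_*$ and $K\ge3$, then there is an instance with $Y=Y_\Omega\ne0$, $\operatorname{rank}Y\le(\ln K)^{C_\alpha}$ and $n\le K(\ln K)^{C_\alpha}$ on which every run of FR1MP satisfies*
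$$\|R_{k+1}\|\ge\tfrac12k^{-\alpha}\|Y\|\qquad(1\le k\le K).$$

Since $\|Y\|_*\le\sqrt{\operatorname{rank}Y}\,\|Y\|$, the worst case of $\|R_k\|/\|Y\|_*$ is $k^{-\alpha_*+o(1)}$.

The lower bound rests on three properties. The first is a finitely supported, shift-invariant counterpart of the example in [6]. It is proved in the appendix.

**Property 5.2.** *Let $\alpha>\alpha_*$. There are $B>1$, a rational $\rho<1$ with $\rho\ge\max(B^{-\alpha},2^{-1/2})$, and a nonzero finitely supported $a:\mathbb Z\to\mathbb Q$ such that $r_i=\rho^ia(\cdot-i)$ and $d_i=\rho^{-i}(r_i-r_{i+1})$ satisfy*

$$\langle r_1,d_0\rangle=0,\qquad|\langle r_0,d_j\rangle|<B^{j/2}\|d_0\|^2\quad(j\ne0).$$

We now represent each $d_j$ by a set of Walsh functions. Constants below may depend on $\alpha$.

Translate $a$ so that $a$ and $d_0$ are supported in $[0,w-1]$, where $w$ is a power of two. Scale $a$ so that $d_0$ takes values in $2w\mathbb Z$. Then $N=\|d_0\|^2/w$ is even and at least $\max|d_0|$. Put $J=\lceil\log_BK\rceil$, and let $L$ be the least power of two with $L\ge J+3w$.

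Indices $j,l$ lie in $\mathbb Z_L$, with $j$ represented in $[-w,L-w)$. For $0\le i\le J$, reduction modulo $L$ does not change $\langle r_i,d_j\rangle$ or $\langle d_i,d_j\rangle$. Let $O$ be a binary space of size $L/w$, and let $j\mapsto\bar j\in O$ be bijective on each residue class modulo $w$.

The space $G$ has two kinds of coordinates, for $1\le\nu\le N$: signs $s_{j,\nu}\in\{\pm1\}$, and elements $o_{j,\nu}\in O$ that depend only on $j\bmod w$. The coordinates with given $\nu$ and $j\bmod w$ form a *site*. There are $wN$ sites.

Call $j$ *active at $l$* if $l-j\in\{0,\dots,w-1\}$. Each residue class has exactly one active index. For $\xi=\pm1$, define $S_{l,\xi}\subset G$ by

$$o_{j,\nu}=\bar j\ \text{ for all }\nu,\qquad\sum_\nu s_{j,\nu}=\xi d_j(l),\qquad\text{for every $j$ active at }l.$$

These sets are nonempty, disjoint and of equal size. Let $S$ be their union, and let $\mathbb E$ denote the average over $S$.

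Let $f_i$ equal $\xi r_i(l)$ on $S_{l,\xi}$ and zero off $S$. Let $\mathcal B_j$ consist of the $N|O|$ signed characters $s_{j,\nu}\chi_\psi(o_{j,\nu}+\bar j)$, with $\psi\in O$. For $0\le i\le J$ and $U\subset\mathcal B_i$, put

$$\lambda_i=\rho^i/|O|,\qquad f_{i,U}=f_i-\lambda_i1_S\sum_{e\in U}e .$$

**Property 5.3.** *We have $f_{i,\mathcal B_i}=f_{i+1}$. For $e\in\mathcal B_i$, the correlation $\mathbb E[f_{i,U}e]$ is zero if $e\in U$ and $\lambda_i$ otherwise. There is a constant $\vartheta<1$ such that*

$$|\mathbb E[f_{i,U}e]|\le\vartheta\lambda_iB^{(j-i)/2}\qquad(e\in\mathcal B_j,\ j\ne i),$$

*and this correlation vanishes when $|j-i|\ge w$.*

*Proof.* On $S_{l,\xi}$, the sum of the elements of $\mathcal B_j$ is $|O|\xi d_j(l)$. This gives the first claim.

Each $\mathcal B_j$ is orthonormal on $S$. For two elements with the same $\nu$, this holds because $o_{j,\nu}$ is uniform. For different $\nu$, the inner product is

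$$\frac1L\sum_{l=j}^{j+w-1}\frac{d_j(l)^2-N}{N(N-1)}=0.$$

On $S_{l,\xi}$, an element of $\mathcal B_j$ has mean $\xi d_j(l)/N$, and elements of different sets $\mathcal B_j$ are independent. So for $e\in\mathcal B_j$ we have $\mathbb E[f_ie]=\langle r_i,d_j\rangle/(LN)$. This equals $\lambda_i$ for $j=i$, which proves the second claim. For $j\ne i$ we obtain

$$\mathbb E[f_{i,U}e]=\frac{\langle(1-t)r_i+tr_{i+1},\,d_j\rangle}{LN},\qquad t=\frac{|U|}{|\mathcal B_i|}.$$

This vanishes for $|j-i|\ge w$. For the finitely many other differences $j-i$, Property 5.2 gives the required strict bound at $t=0$ and $t=1$, and hence in between. ∎

Let $\Sigma$ be the set of frequencies that involve at most $wN+1$ signs. Then $|\Sigma|=L^{O(1)}$.

**Property 5.4.** *The functions $f_{i,U}$ and $1_Se$, for $e\in\mathcal B_i$, have spectrum in $\Sigma$. If $\mathbb E[f_{i,U}\chi_\eta]\ne0$, then $\eta$ involves a sign $s_{j,\nu}$ with $|j-i|<w$. Furthermore, either $\pm\chi_\eta\in\mathcal B_j$, or $\eta$ involves at least two sites. In all cases $(\mathbb E[f_{i,U}\chi_\eta])^2\le L\|a\|^2\lambda_i^2$.*

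*Proof.* A character has mean zero on $S_{l,\xi}$ unless all its signs are active at $l$. If $\chi_\eta$ correlates with $f_i$, all its signs are therefore active at some $l$ at which $i$ is active. Suppose that it correlates with an $e\in\mathcal B_i$ containing $s_{i,\nu}$. Then either the same conclusion holds, or $\eta$ contains $s_{i,\nu}$ and its other signs are active at a common $l$. This proves the claim about spectra. It also shows that $\eta$ has at most two signs in any site.

Flipping all signs preserves $S$ and negates $f_{i,U}$. So $\eta$ has an odd number of signs. In particular it has a sign with $|j-i|<w$, and it has exactly one sign if it involves only one site.

Finally, orthonormality of $\mathcal B_i$ gives $\mathbb Ef_{i,U}^2\le\mathbb Ef_i^2=\rho^{2i}\|a\|^2/L\le L\|a\|^2\lambda_i^2$. The Cauchy–Schwarz inequality gives the last claim. ∎

*Proof of Theorem 5.1, part 2.* Let $Q$ be a power of two in $[CL,2CL)$, for a large constant $C$. Put $N_j=\lceil QB^{\min(j,J+w)}\rceil$. We use a single family of weight one. Its random linear map $T$ has three independent parts:

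- a fixed linear map that is injective on $\Sigma$, into a space of size at most $2|\Sigma|^2$ (a random map has this property with positive probability);
- for each site, a uniform linear map from the frequencies of that site into its own space of size $Q$;
- the sum of $v_{j,\nu}$ over the signs $s_{j,\nu}$ involved in $\eta$, where the $v_{j,\nu}$ are independent and uniform on $N_j$-element subsets of a common space of size at most $2N_{J+w}$.

Thus $n\le KL^{O(1)}$. Every block of $Y$ carries $f_0$, so $Y=Y_\Omega$. The spectrum of $f_0$ involves only signs with $|j|<w$, at most $wN$ at a time. It therefore reaches at most $|\Sigma|(QN_w)^{wN}=L^{O(1)}$ addresses. This bounds the rank of $Y$.

By the first part of $T$, each address belongs to at most one frequency in $\Sigma$. The address of an element of $\mathcal B_j$ is uniform on $QN_j$ values. If $\eta$ involves two sites and a sign $s_{j,\nu}$, then each value of $T\eta$ has probability at most $1/(Q^2N_j)$.

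We claim that the algorithm runs in stages $i=0,\dots,J$, and that stage $i$ selects every address of $\mathcal B_i$ once. Inductively, block $T$ carries $f_{i,U}$, where $U$ consists of the $e\in\mathcal B_i$ whose address $Te$ has been selected. By Properties 2.1, 5.3 and 5.4, the quantity $\sigma_z^2/(p\lambda_i)^2$ is

- equal to $1/(QN_i)$ at an unselected address of $\mathcal B_i$, and zero at a selected one;
- at most $\vartheta^2B^{j-i}/(QN_j)$ at an address of $\mathcal B_j$ with $0<|j-i|<w$;
- at most $L\|a\|^2/(Q^2N_{i-w})$ at any other address.

For large $C$, the value $1/(QN_i)$ exceeds all the others by a fixed factor. Selecting an address with this value adds the corresponding $e$ to $U$ in the blocks concerned, by Property 2.1. At the end of the stage all blocks carry $f_{i+1}$.

These updates do not depend on the block weights. Distinct addresses of $\mathcal B_i$ define distinct events $\{Te=z\}$, because the site components of distinct elements are independent. A small generic change of the weights gives these events distinct probabilities. It thus makes each top singular value simple, and the claim holds for every run.

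Stage $i$ has at least $B^i$ iterations and ends with residual norm $\rho^{i+1}\|Y\|$. For $k\le K$, take $i=\lceil\log_Bk\rceil$. Then $\|R_{k+1}\|\ge\rho^{i+1}\|Y\|\ge\frac12k^{-\alpha}\|Y\|$. ∎

*Proof of Theorem 5.1, part 1.* We adapt the method of [3, 7, 10] to the matrices $(M_k)_\Omega$, which need not have unit norm. Assume $\|Y\|_*=1$. Write

$$s_k=\sigma_1(R_k),\qquad\theta_k=s_k/\|(M_k)_\Omega\|^2,\qquad b_k=1+\sum_{i<k}\theta_i .$$

Then $\|R_k\|^2-\|R_{k+1}\|^2=\theta_ks_k$. From $\|R_k\|/\sqrt n\le s_k\le\|R_k\|\,\|(M_k)_\Omega\|$ we get $\theta_k\le ns_k$. So $b_k$ is bounded, by (1.1).

The matrix $R_k$ is the observed part of a matrix with trace norm at most $b_k$. Hence, for $l\ge k$,

$$\|R_k\|^2=\langle R_k,R_l\rangle+\sum_{k\le i<l}\theta_i\langle R_k,M_i\rangle\le s_lb_k+s_k(b_l-b_k). \tag{5.3}$$

Let $s(b)=s_k$ on $[b_k,b_{k+1})$, and $s(b)=0$ beyond these intervals. Put $E(b)=\int_b^\infty s$, so that $E(b_k)=\|R_k\|^2$. Apply (5.3) to the intervals containing $b$ and $\tau b$, letting $l\to\infty$ if no interval contains $\tau b$. Subtracting $s_k(b-b_k)$ gives

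$$E(b)\le b\,s(\tau b)+(\tau-1)\,b\,s(b).$$

Fix $0<\beta<\gamma$ and let $I=\int_1^\infty E(b)b^{\beta-1}\,db$, which is finite. Multiply the last inequality by $b^{\beta-1}$ and integrate. Since $E(1)\le1$, we obtain

$$I\le(\tau^{-1-\beta}+\tau-1)(1+\beta I).$$

The function $\beta(\tau^{-1-\beta}+\tau-1)$ is increasing on $[0,\gamma]$ and equals $1$ at $\gamma$. So $I$ is bounded in terms of $\beta$ alone. As $E$ is nonincreasing, $\|R_k\|^2b_k^\beta\le C_\beta$.

Taking $l=k$ in (5.3) and using (1.1) shows that $c_k=\|R_k\|^2/b_k^2$ satisfies $c_{k+1}\le c_k(1-c_k)$. Hence $c_k\le1/k$. Eliminating $b_k$ gives $\|R_k\|^{2(2+\beta)}\le C_\beta^2k^{-\beta}$, which is the claim. ∎

**Remark 5.5.** The same instance separates the two corrected algorithms. Add an isolated entry $H$, as in Section 4. Both algorithms remove it in their first iteration. OR1MP then proceeds as it would on $Y$, so (5.1) gives $\|R_{k+2}\|\le(\ln K)^{C_\alpha}k^{-1/2}\|R_2\|$ for every large $H$. As $H\to\infty$, the next $K$ steps of EOR1MP converge to those of FR1MP, because the top singular values are simple. For large $H$, EOR1MP therefore has $\|R_{k+2}\|\ge\frac13k^{-\alpha}\|R_2\|$ for $1\le k\le K$.

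## 6. Extensions to Inexact Singular Vectors and Matrix Sensing

Suppose that the selected pair need only satisfy $u^TR_kv\ge q\,\sigma_1(R_k)$, where $0<q\le1$ is fixed. Theorem 6.1 of [11] then replaces $1-1/n$ by $1-q^2/n$. This factor is also sharp.

**Theorem 6.1.** *For suitable instances and runs of the inexact algorithms, the bounds of Theorems 3.1 and 4.1 hold with $1/n$ replaced by $q^2/n$.*

*Proof.* In Section 3, take $w_c=e^{-(1+\varepsilon)q^2\delta c}$ and $P=\lceil q^{-2}\delta^{-1}\ln(1/\varepsilon)\rceil$. Then (3.3) gives $\sigma_z<\lambda_c/q$ on the reservoir, and the other comparisons are unchanged. So the order in Property 3.3 is an admissible inexact run, and (3.4) holds with $e^{-q^2k/n}$.

In Section 4, take $P=\lfloor4(1-\varepsilon)D/q^2\rfloor$ and always select a largest $|x^c_\eta|$. By (4.1), all singular values are at most $\lambda/q$, with a strict margin for the further ones. The lower bound on $\|R\|^2/\lambda^2$ is multiplied by $q^{-2}$. The rest of the proof is unchanged. ∎

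Matrix completion is a special case of the sensing problem in [11, §5], and on it the sensing algorithm is OR1MP. Theorem 3.1 therefore shows that Theorem 5.1 of [11] is sharp too.

## 7. Conclusion

None of the four linear residual bounds in [11] admits a better constant in its rate. Before these bounds take effect, the weight correction determines the worst-case exponent, which is $1/2$ with it and $0.182\ldots$ without it.

Our instances are much wider than they are tall, and their observation patterns are highly structured. They do not settle the best constant for square matrices. They also leave open the worst-case rate of OR1MP when $n$ is fixed and both $m$ and $k$ tend to infinity.

## Appendix A. Proof of Property 5.2

Put $\omega=1+\gamma/2$ and $\ell=\ln\tau<1/4$. Define

$$c(t)=\begin{cases}(1+\gamma)e^{\gamma|t|/2}-\gamma e^{\omega|t|},&|t|\le\ell,\\ \gamma e^{-\omega|t|},&|t|\ge\ell.\end{cases}$$

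By (5.2), $c$ is continuously differentiable at $\pm\ell$. Also $c(0)=1$ and $c'(0+)=-\gamma/2$. In the sense of distributions,

$$\omega^2c-c''=\gamma\delta_0+(1+\gamma)^2e^{\gamma|t|/2}1_{|t|<\ell}.$$

For every real $\xi$,

$$\int_0^\ell e^{\gamma t/2}\cos(\xi t)\,dt\ge-\frac\ell\pi-\frac\ell2\big(e^{\gamma\ell/2}-1\big)>-0.1 .$$

Since $2(1+\gamma)^2<10$ and $\gamma>1$, the Fourier transform of $c$ is positive. So $c$ is positive definite and $|c|\le1$. As $e^{\omega\ell}=\sqrt{1+\gamma}<3/2$, it follows that $|c(t)|\le\frac32e^{-\omega|t|}$.

Direct differentiation gives

$$e^{-\omega t}\Big(\frac\gamma2c(t)-c'(t)\Big)=\begin{cases}-\gamma,&t\le-\ell,\\ -\gamma(1+\gamma)e^{(1+\gamma)|t|}(e^{|t|}-1),&-\ell\le t<0,\\ \gamma,&0<t\le\ell,\\ \gamma(1+\gamma)e^{-2\omega t},&t\ge\ell.\end{cases}$$

The pieces are monotone and agree at $\pm\ell$. Hence this function is bounded by $\gamma$ in absolute value.

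Fix a small $\varepsilon>0$. For $h>0$ let $M=\lceil h^{-2}\rceil$ and

$$c_j=(1-\varepsilon h)\,(1-|j|/M)_+\,c(jh)+\varepsilon h\,1_{j=0}.$$

This sequence is positive definite and finitely supported, and $c_0=1$. By the Fejér–Riesz theorem, it is the autocorrelation of a finitely supported real sequence: $c_j=\langle a,a(\cdot-j)\rangle$.

Set $\rho=c_1=1-(\gamma/2+\varepsilon)h+O(h^2)$ and $B=e^{2\omega h}$. Then

$$\langle r_1,d_0\rangle=0,\qquad\|d_0\|^2=1-\rho^2=(\gamma+2\varepsilon)h+O(h^2),\qquad\langle r_0,d_j\rangle=c_j-\rho c_{j+1}.$$

The last expression vanishes at $j=-1$. For $j\notin\{-1,0\}$, the interval $[jh,(j+1)h]$ avoids the origin, and on it $|c''(t)|=O(e^{-\omega|t|})$ almost everywhere. Taylor expansion gives, uniformly in $j$,

$$|c_j-\rho c_{j+1}|\le h\Big|\Big(\frac\gamma2+\varepsilon\Big)c(jh)-c'(jh)\Big|+O\big(h^2e^{-\omega|j|h}\big)\le\Big(\gamma+\frac32\varepsilon+O(h)\Big)hB^{j/2}.$$

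For small $h$ this is strictly below $B^{j/2}\|d_0\|^2$. Moreover, $\ln(1/\rho)/\ln B$ tends to $\alpha_*+\varepsilon/(2+\gamma)$ as $h\to0$. For small $\varepsilon$ and $h$ we therefore have $\max(B^{-\alpha},2^{-1/2})<\rho<1$.

Only finitely many of these strict inequalities are nontrivial. They survive when $a$ is replaced by a close rational sequence with the same support and $\rho$ is redefined as $\langle a,a(\cdot-1)\rangle/\|a\|^2$. This definition keeps $\langle r_1,d_0\rangle=0$. ∎
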